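\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rf}{\mathsf{R}}
\newcommand{\Ba}{\mathsf{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}

\title{Markov bridges with a prescribed coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bridge matching turns paired data into a Markov diffusion, but it alters the
pairing unless the latter is a Schr\"odinger bridge. The known remedy is to let
the drift remember the initial point. In this paper we determine exactly when
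this memory is needed. In dimension $d\ge2$, a coupling is the endpoint law of a
Markov diffusion with a given constant noise if and only if it is a countable
sum of product measures. Moreover, \emph{every} coupling with a positive
continuous density is the Schr\"odinger bridge of a Brownian motion subject to a
smooth state cost. Both statements fail on the line. We then study the extra
control energy that the Markov property requires. For positive $C^\alpha$
densities and compactly supported marginals, it is finite when
$\alpha>2d/(d-2)$ (when $\alpha>21$ in the plane). For each $\alpha<1$ it can be
infinite.
\end{abstract}

\section{Introduction}

Diffusion models \cite{ho} produce samples by running a stochastic differential
equation (SDE) whose drift is a function of time and of the current state. Flow
and bridge matching \cite{lipman,peluchetti} extend this principle to transport
between two arbitrary distributions. In image restoration and related tasks
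\cite{i2sb,somnath}, the data come in pairs, and the object to be learned is
their joint law $\Pi$.

De Bortoli, Liu, Chen, Theodorou and Nie \cite{augbm} showed that bridge
matching reproduces $\Pi$ only if $\Pi$ is the entropic optimal transport plan
between its marginals. They recover every other coupling by giving the drift
access to the initial point, which destroys the Markov property. Their
obstruction concerns one particular Markov process, the projection of a fixed
interpolation. It leaves open whether the trade-off is real: which couplings are
the law of $(X_0,X_1)$ for \emph{some} diffusion
\begin{equation}\label{eq:sde}
\dd X_t=v_t(X_t)\,\dd t+\sigma\,\dd B_t ,
\end{equation}
and at what cost? A count of variables suggests that few are, since a drift
depends on $d+1$ variables and a coupling on $2d$.

We show that this count is misleading. Our first result solves the problem for
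$d\ge2$, with no assumption on the marginals: the couplings that occur are the
countable sums of product measures (Theorem~\ref{thm:char}). Our second result is
that each coupling with a positive continuous density is exactly a Schr\"odinger
bridge, once a suitable smooth state cost is added to the Brownian motion
(Theorem~\ref{thm:pot}). Bridge matching with the corresponding bridges then
preserves the coupling without augmentation. Finally, we show that the extra
energy of a Markov realization is finite for smooth couplings and can be infinite
for H\"older ones (Theorem~\ref{thm:price}).

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:main} contains the two
realization theorems, and Section~\ref{sec:price} the results on energy. We
review earlier work in Section~\ref{sec:rel}, give examples in
Section~\ref{sec:ex}, and list what remains open in Section~\ref{sec:disc}.

\paragraph{Notation.} Path measures live on $C([0,1],\R^d)$, with canonical
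process $X$. We fix $\sigma>0$ and write $q_t(x,y)$ for the transition density of
$\sigma B$. Its bridge from $x$ to $y$ is $\Q^{x,y}$, with expectation
$\E^{x,y}$. A coupling is a probability measure $\Pi$ on $\R^d\times\R^d$, with
marginals $\Pi_0,\Pi_1$. We denote by $\Q$ the law of $\sigma B$ started from
$\Pi_0$, and by $\M_{0,1}$ the endpoint law of a path measure $\M$. The total
variation norm is $\|\cdot\|_1$.

\section{Background}\label{sec:back}

\paragraph{Bridge matching and augmentation.} Let
$\Pp^\Pi=\int\Q^{x,y}\,\Pi(\dd x,\dd y)$. Under $\Pp^\Pi$ the process has drift
$(\E[X_1|X_0,X_t]-X_t)/(1-t)$, and this is the drift learned by augmented bridge
matching \cite{augbm}. Ordinary bridge matching removes $X_0$ from the
conditioning. The result, called the Markovian projection, has the same one-time
marginals as $\Pp^\Pi$ \cite{gyongy}, but in general another coupling.

\paragraph{Schr\"odinger bridges.} We use the finite Markov measure
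\[
\Rf=\int q_1(x,y)\,\Q^{x,y}\,\Pi_0(\dd x)\,\Pi_1(\dd y).
\]
Given a state cost $V:(0,1)\times\R^d\to\R$, a probability measure of the form
\begin{equation}\label{eq:sb}
\M=a(X_0)\exp\Big(-\int_0^1V(t,X_t)\,\dd t\Big)\,b(X_1)\;\Rf
\end{equation}
is called a Schr\"odinger bridge with state cost $V$. This product form is the
optimality condition for minimizing
$\E\int_0^1\{|v_t|^2/(2\sigma^2)+V\}\,\dd t$ under the two marginal constraints,
the problem considered in \cite{gsbm}. The usual Schr\"odinger bridge corresponds
to $V=0$.

\paragraph{Markov diffusions.} As in bridge matching, the drift must be allowed
to blow up at $t=1$, because $\Pi_1$ may be singular.

\begin{definition}
A \emph{Markov diffusion} is a Markov probability measure $\M$ under which $X$
solves \eqref{eq:sde} on $[0,1)$, for a Borel drift $v$ such that
$\int_0^T|v_t(X_t)|^2\dd t<\infty$ almost surely for each $T<1$. It
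\emph{realizes} $\Pi$ if $\M_{0,1}=\Pi$.
\end{definition}

Solutions of \eqref{eq:sde} with this integrability are unique in law
\cite[Proposition~5.3.10]{ks}. Hence $v$ and $\Pi_0$ determine $\M$, and all the
information on the pairing is carried by the drift.

\section{Markov bridges with a prescribed coupling}\label{sec:main}

We first characterize the couplings that can be realized. We then show that
smooth gradient drifts suffice when the density is positive and continuous.

\paragraph{Realizable couplings.} The following is our main result.

\begin{theorem}\label{thm:char}
Let $d\ge2$. A coupling $\Pi$ is realized by a Markov diffusion if and only if
$\Pi=\sum_{k\ge1}\mu_k\otimes\nu_k$ for some finite nonnegative measures
$\mu_k,\nu_k$ on $\R^d$. In that case the diffusion can be chosen absolutely
continuous with respect to $\Pp^\Pi$.
\end{theorem}

\begin{proof}[Outline]
The full proof is in Appendix~\ref{app:char}. Necessity follows by conditioning
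at intermediate times. For sufficiency, start from a Markov measure and draw a
thin space-time tube from $(\tau,z)$ to $(1-\tau,z')$. Discard the paths that
cross its wall, and give a large weight to those that stay inside throughout. The
new measure is still Markov, since the current position tells whether the path is
in the tube. For $d\ge2$ Brownian motion does not hit a given smooth curve, so
the discarded mass vanishes with the radius. The tube adds to the endpoint
density a term close to $c\,q_\tau(x,z)q_\tau(z',y)$, where $c>0$ is free. Such
terms fill the target density from below. Since little mass is ever removed, the
path measures converge in total variation, and the limit is Markov.
\end{proof}

\paragraph{Comparison between one and several dimensions.} On the line, paths
cannot pass each other without meeting. This gives the classical obstruction of
Karlin and McGregor \cite{km}.

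\begin{proposition}\label{prop:line}
If $d=1$ and a Markov diffusion realizes $\Pi$, then
$\Pi(A\times B')\Pi(A'\times B)\le\Pi(A\times B)\Pi(A'\times B')$ for all
intervals $A<A'$ and $B<B'$.
\end{proposition}

\begin{proof}
Take two independent copies and exchange them at their first meeting time. The
new pair solves the same SDE in $\R^2$, so it has the same law. If the copies go
from $A$ to $B'$ and from $A'$ to $B$, they meet, and the exchanged copies go
from $A$ to $B$ and from $A'$ to $B'$.
\end{proof}

\paragraph{Every positive coupling is a Schr\"odinger bridge.} Under a positivity
assumption, the walls of the tubes can be replaced by a smooth potential.

\begin{theorem}\label{thm:pot}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For each continuous $F:\R^{2d}\to[2,\infty)$ there is
$V\in C^\infty((0,1)\times\R^d)$ such that, for all $x,y$, the function
$t\mapsto V(t,X_t)$ is $\Q^{x,y}$-almost surely bounded and
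\[
\E^{x,y}\Big[\exp\Big(-\int_0^1V(t,X_t)\,\dd t\Big)\Big]=F(x,y).
\]
\item[(b)] Let $\Pi=g\cdot(\mu\otimes\nu)$, with $\mu,\nu$ $\sigma$-finite and
$g:\R^{2d}\to(0,\infty)$ continuous. Then $\Pi$ is realized by a Markov diffusion
of the form \eqref{eq:sb}, with $V$ as in (a) and $a,b>0$. Its drift is
$\sigma^2\nabla\log h$, where $h$ is a smooth positive solution of
$\partial_th+\frac{\sigma^2}{2}\Delta h=Vh$ on $(0,1)\times\R^d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pot}.

\paragraph{Comparison with bridge matching.} Tilt each Brownian bridge by
$\exp(-\int V)$, normalize, and mix over $\Pi$. The mixture is the measure
\eqref{eq:sb}. It is Markov, hence equal to its Markovian projection. Bridge
matching with these bridges therefore returns $\Pi$. This agrees with
\cite{augbm}, where the reference process is fixed in advance: the requirement
that $\Pi$ be a Schr\"odinger bridge can be met by changing the reference.

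\section{The price of the Markov property}\label{sec:price}

The energy of a Markov diffusion $\M$ realizing $\Pi$ is
\[
\mathcal E(\M)=\frac1{2\sigma^2}\E_\M\int_0^1|v_t(X_t)|^2\dd t
=\KL(\M|\Q)=\KL(\Pi|\Q_{0,1})+\KL(\M|\Pp^\Pi),
\]
by Girsanov's theorem and the chain rule. The term $\KL(\Pi|\Q_{0,1})$ is the
energy of the augmented process. We therefore set
\[
\operatorname{price}(\Pi)=\inf\{\KL(\M|\Pp^\Pi):\ \M\text{ is a Markov diffusion
realizing }\Pi\}.
\]
Thin tubes are expensive, and the constructions above give no bound on this
quantity. Put $\alpha_d=2d/(d-2)$ for $d\ge3$, and $\alpha_2=21$.

\begin{theorem}\label{thm:price}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $\Pi=g\cdot(\mu\otimes\nu)$, where $\mu,\nu$ are finite measures
with compact support and $g\in C^\alpha(\R^{2d})$ is positive. If
$\alpha>\alpha_d$, then $\operatorname{price}(\Pi)<\infty$.
\item[(b)] For each $\alpha\in(0,1)$ there is a coupling of two uniform laws on
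$[0,1]^d$, with a $C^\alpha$ density taking values in $[1/2,3/2]$, such that
$\operatorname{price}(\Pi)=\infty$.
\end{enumerate}
\end{theorem}

For the coupling in (b), the augmented process has finite energy and Markov
realizations exist, but all of them have infinite energy. The reason is that the
current position can store only a limited amount of information.

\begin{proposition}\label{prop:rank}
Let a Markov diffusion $\M$ realize a coupling $\Pi$ supported in $[0,1]^{2d}$.
For each $N\ge2$ there is a sum $\lambda$ of at most $N$ nonnegative product
measures, of total mass at most $1$, such that
\[
\|\Pi-\lambda\|_1\le C_{d,\sigma}\,(1+\mathcal E(\M))\,(\log N/N)^{1/d}.
\]
\end{proposition}

Theorem~\ref{thm:price}(a) is proved in Appendix~\ref{app:finite}.
Proposition~\ref{prop:rank} and Theorem~\ref{thm:price}(b) are proved in
Appendix~\ref{app:lower}.

\section{Related work}\label{sec:rel}

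\paragraph{Bridge matching.} Markov drifts are fitted to paired data in
\cite{i2sb,somnath}, while \cite{augbm,ddbm} condition on an endpoint. Iterated
bridge matching \cite{dsbm} moves the coupling towards the Schr\"odinger bridge.
In \cite{gsbm} a state cost is given and the coupling is computed.
Theorem~\ref{thm:pot} solves the inverse problem. Zhang \cite{zhang} studies the
regression error caused by making a given interpolation Markovian. Our price is
instead an infimum over all Markov diffusions with the given coupling.

\paragraph{Reciprocal processes and embedding.} The link between the Markov
property of a mixture of bridges and the product form of its coupling goes back
to Jamison \cite{jamison}. The factorization criterion for Markov densities used
below is standard, see \cite{lrz}. Our question is the analogue for diffusions of
the embedding problem for finite Markov chains \cite{kingman,goodman}, where
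determinant conditions exclude many positive matrices. For deterministic maps,
approximation by diffeomorphisms in dimension $d\ge2$ is due to Brenier and
Gangbo \cite{bg}. We know of no earlier characterization as in
Theorem~\ref{thm:char}.

\paragraph{Common information and other tools.} Countable mixtures of products
underlie the exact version \cite{kle} of Wyner's common information \cite{wyner}.
Lemma~\ref{lem:rect} is close to the dyadic decomposition of \cite{le}.
Correcting a positive defect at finer and finer scales follows the pattern of
Nash's iteration \cite{nash}. Wiring with disjoint thick tubes recalls Kolmogorov
and Barzdin \cite{kb}. The lower bound combines the finiteness of Fisher
information along processes of finite entropy \cite{follmer} with a counting
argument of the kind used for rigid matrices \cite{valiant}.

\section{Examples}\label{sec:ex}

\paragraph{Noisy inverse problems.} Let $X_0=A(X_1)+\xi$, where $A$ is
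continuous, $\xi$ is an independent nondegenerate Gaussian vector, and $X_1$ has
any law. Theorem~\ref{thm:pot} applies, with $g$ the Gaussian likelihood. So for
$d\ge2$ some SDE with a smooth gradient drift, started at the observation and
never shown it again, samples the posterior exactly.

\paragraph{Couplings that need memory.} A countable sum of products is absolutely
continuous with respect to $\Pi_0\otimes\Pi_1$. Thus a deterministic pairing with
atomless $\Pi_1$ is never realizable. Absolute continuity is not sufficient
either. Let $\Pi$ be uniform on $\{(x,y)\in[0,1]^{2d}:x_1-y_1\in K\}$, with
$K\subset[0,1]$ closed, nowhere dense and of positive length. Under a nonzero
absolutely continuous product measure, the density of $x_1-y_1$ is a convolution,
so it is bounded below on some interval. Hence $\Pi$ dominates no nonzero product
measure.

\paragraph{An exponential gap.} Cut $[0,1]^d$ into $N\ge8$ equal cubes $D_i$, and
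let $\Pi$ be uniform on $\bigcup_iD_i\times D_i$. The augmented process has
energy $\log N+O(1)$. If $\lambda$ is a sum of at most $N/4$ products with masses
$w_k$, $\sum_k w_k\le1$, the Cauchy--Schwarz inequality gives
\[
\sum_i\min\{1/N,\lambda(D_i\times D_i)\}\le\sum_k\sqrt{w_k/N}\le1/2 .
\]
So $\|\Pi-\lambda\|_1\ge1/2$. By Proposition~\ref{prop:rank}, every Markov
realization has energy at least $c(N/\log N)^{1/d}-1$.

\section{Discussion}\label{sec:disc}

In dimension at least two, the Markov property is compatible with the exact
preservation of any positive continuous coupling. For these couplings, what
augmentation buys is a lower energy, and the saving can be infinite.

Three limitations should be noted. Our proofs are existence proofs and do not
provide a training algorithm. The intermediate marginals of our diffusions are
not those of the Brownian interpolation. Finally, Theorem~\ref{thm:price} places
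the critical smoothness between $1$ and $\alpha_d$ but does not determine it.

\appendix

\section*{Organization of the appendix}

Appendix~\ref{app:basic} collects the tools shared by the constructions.
Appendices~\ref{app:char} and~\ref{app:pot} prove Theorems~\ref{thm:char}
and~\ref{thm:pot}. Appendices~\ref{app:finite} and~\ref{app:lower} prove the
upper and lower bounds on the price. After rescaling space we take $\sigma=1$.
This changes the size of the cube in Section~\ref{sec:price}, which affects only
constants.

\section{Basics on Markov measures and tubes}\label{app:basic}

We use Girsanov's theorem in the following form \cite[Chapter~7]{ls}. A law on
$C([0,T],\R^d)$ is absolutely continuous with respect to the Wiener measure with
the same initial law if and only if, under it, $\dd X_t=\beta_t\dd t+\dd B_t$
with $\beta$ adapted and $\int_0^T|\beta_t|^2\dd t<\infty$ almost surely.

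\paragraph{Splitting.} A functional $Z$ \emph{splits at} $t$ if $Z=Z^-Z^+$, where
$Z^-$ and $Z^+$ are bounded nonnegative measurable functions of $X_{[0,t]}$ and
$X_{[t,1]}$ respectively. It \emph{splits} if it does so at each $t\in(0,1)$.
Products of splitting functionals split. We also have a \emph{gluing rule}.
Suppose that $Z_0,\dots,Z_N$ split at $t$, and that $Z_l=0$ unless $X_t\in S_l$,
for disjoint Borel sets $S_l$. Then their sum splits at $t$, since
\[
\sum_lZ_l=\Big(\sum_l\one_{S_l}(X_t)Z_l^-\Big)\Big(\sum_l\one_{S_l}(X_t)Z_l^+\Big).
\]

\begin{lemma}\label{lem:markov}
If each $Z_n$ splits, $Z_n\to Z$ in $L^1(\Rf)$ and $\int Z\,\dd\Rf=1$, then
$\M=Z\Rf$ is a Markov diffusion.
\end{lemma}

\begin{proof}
Since $\Rf$ is Markov, for each $t\in(0,1)$,
\[
Z_n\,\E_\Rf[Z_n|X_t]=\E_\Rf[Z_n|X_{[0,t]}]\;\E_\Rf[Z_n|X_{[t,1]}].
\]
All four terms converge almost everywhere along a subsequence, so $Z$ satisfies
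the same identity. As $Z=0$ where $\E_\Rf[Z|X_t]=0$, it is the product of a
function of the past and a function of the future. Hence $\M$ is Markov.

On $[0,T]$ with $T<1$ we have $\M\ll\Rf\ll\Q$, so $X$ has a drift $\beta$ as
above. Fix $t<T$. The conditional law of $X_{[t,T]}$ given the past depends only
on $X_t$, and is absolutely continuous with respect to Brownian motion from
$X_t$. Its drift is $\beta$, by uniqueness of the semimartingale decomposition.
So $\int_t^{t+\epsilon}\beta_s\dd s$ is almost surely a function of
$X_{[t,t+\epsilon]}$. By Lebesgue differentiation and Blumenthal's zero-one law,
for almost every $t$ the variable $\beta_t$ is almost surely a function of $X_t$.
Disintegrating $\dd t\otimes\M$ with respect to $(t,X_t)$ gives a Borel $v$ with
$\beta_t=v_t(X_t)$.
\end{proof}

\paragraph{Tubes.} Fix $\tau\in(0,1/2)$. A \emph{middle functional} is a
nonnegative function $H$ of $X_{[\tau,1-\tau]}$. Let $\W$ be the $\sigma$-finite
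law of Brownian motion on $[\tau,1-\tau]$ started from Lebesgue measure, and let
$m[H]$ be the image of $H\W$ under $(X_\tau,X_{1-\tau})$. If $P_t$ denotes the
heat semigroup of $\R^{2d}$, then
\begin{equation}\label{eq:middle}
q_1(x,y)\,\E^{x,y}[H]=\int q_\tau(x,z)\,q_\tau(y,z')\,m[H](\dd z,\dd z')
=P_\tau m[H](x,y).
\end{equation}
Given curves $\gamma_l:[\tau,1-\tau]\to\R^d$ and $r>0$, define the events
\[
I_l=\{|X_t-\gamma_l(t)|\le r\text{ for all }t\},\qquad
O=\{|X_t-\gamma_l(t)|>2r\text{ for all }t,l\},
\]
where $t$ ranges over $[\tau,1-\tau]$.

\begin{lemma}\label{lem:tubes}
Let $d\ge2$. Let $w\in C_c(\R^{2d})$ be nonnegative and $\mathsf N$ a compact
neighbourhood of its support. Let $\gamma$ be a smooth curve vanishing at $\tau$
and $1-\tau$, and $H$ a middle functional bounded between two positive constants.
Let $\Ba\subset\R^{2d}$ be compact and $\epsilon>0$. There are $r\in(0,1)$,
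weights $\lambda_l>0$ and finitely many curves $\gamma_l$, with $\gamma_l-\gamma$
affine and $(\gamma_l(\tau),\gamma_l(1-\tau))\in\mathsf N$, such that:
\begin{enumerate}
\item[(i)] the closed balls of radius $2r$ around the $\gamma_l(t)$ are disjoint
for each $t$;
\item[(ii)] $\Q^{x,y}(O^c)\le\epsilon$ for all $(x,y)\in\Ba$;
\item[(iii)] $m[\sum_l\lambda_lH\one_{I_l}]$ is supported in $\mathsf N$ and lies
in any prescribed weak neighbourhood of $w\,\dd z\,\dd z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Approximate $w\,\dd z\,\dd z'$ weakly by a finite sum
$\sum_lc_l\delta_{(z_l,z_l')}$, with $c_l>0$ and atoms in the interior of
$\mathsf N$. Let $\gamma_l-\gamma$ go affinely from $z_l$ to $z_l'$. If two
curves meet at some time, then $z_l-z_k$ and $z_l'-z_k'$ are linearly dependent.
As $d\ge2$, a small perturbation of the atoms rules this out. Then (i) holds for
small $r$.

As $r\downarrow0$, the event $O^c$ decreases to the event that $X_t=\gamma_l(t)$
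for some $t$ and $l$. This event is $\W$-null, by the Cameron--Martin theorem and
because points are polar for $d\ge2$. For $(x,y)\in\Ba$, the law of
$X_{[\tau,1-\tau]}$ under $\Q^{x,y}$ is dominated by the finite measure
$Cq_1(0,X_\tau)\W$. This gives (ii).

Finally $0<\W[H\one_{I_l}]<\infty$. With $\lambda_l=c_l/\W[H\one_{I_l}]$, the
$l$th tube contributes a measure of mass $c_l$ supported within $2r$ of
$(z_l,z_l')$. This gives (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

Call a function a \emph{rectangle sum} if it equals
$\sum_{k\ge1}c_k\one_{A_k\times B_k}$, with $c_k\ge0$ and $A_k,B_k$ Borel.

\begin{lemma}\label{lem:rect}
A nonnegative continuous function on a product of two separable metric spaces is
a rectangle sum.
\end{lemma}

\begin{proof}
Take nested countable Borel partitions of both spaces, with mesh tending to zero.
Let $g_n$ equal the infimum of the function on each product cell of level $n$,
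and let $g_0=0$. Then $g_n$ increases to the function, and each $g_n-g_{n-1}$ is
a rectangle sum.
\end{proof}

\paragraph{Necessity.} Under a Markov diffusion, $(X_{1/4},X_{1/2},X_{3/4})$ has
a Lebesgue density, which has the form $a(z,u)b(u,z')$. Write $a=\sum_ia_i$ and
$b=\sum_jb_j$, where each term is nonnegative, bounded, and vanishes for $u$
outside a bounded set. The maps $z\mapsto a_i(z,\cdot)$ and
$z'\mapsto b_j(\cdot,z')$ are Borel with values in the nonnegative cone of
$L^2(\R^d)$. Lemma~\ref{lem:rect}, applied to the inner product on this cone,
shows that $\int a_i(z,u)b_j(u,z')\dd u$ is a rectangle sum. So the law of
$(X_{1/4},X_{3/4})$ is a countable sum of products. Given this pair, $X_0$ and
$X_1$ are independent, with laws that depend only on $X_{1/4}$ and only on
$X_{3/4}$ respectively. Hence $\Pi$ is a countable sum of products.

\paragraph{Sufficiency.} Let $\Pi=\sum_k\mu_k\otimes\nu_k$, with nonzero terms.
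Then $\mu_k\ll\Pi_0$ and $\nu_k\ll\Pi_1$. By Lemma~\ref{lem:rect} applied to
$1/q_1$, the density $f=\dd\Pi/\dd\Rf_{0,1}$ is a rectangle sum
$\sum_kc_k\one_{A_k\times B_k}$. Put
$f_n=(1-2^{-n})\sum_{k\le n}c_k\one_{A_k\times B_k}$.

Write $K^\eta$ for the open $\eta$-neighbourhood of $K$. Call $Z$
\emph{admissible} if $Z=GH$, where $H$ is a splitting middle functional for some
$\tau$, and
\[
G=\one\{X_0\in K,\ X_{[0,\tau]}\subset K^\eta\}\;
\one\{X_1\in K',\ X_{[1-\tau,1]}\subset K'^{\eta}\}
\]
for compact sets $K,K'$ and some $\eta>0$. Admissible functionals split. For
$(x,y)\in K\times K'$, formula \eqref{eq:middle} becomes
\[
q_1(x,y)\,\E^{x,y}[GH]=P^\circ_\tau m[H](x,y),
\]
where $P^\circ$ is the heat semigroup killed outside $K^\eta\times K'^\eta$. Its
kernel is continuous inside that open set and is bounded by the free kernel. So
$\E^{x,y}[Z]$ is continuous on $K\times K'$. It vanishes elsewhere.

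Starting from $Z_0=0$, we construct admissible $Z_n$ such that
$k_n(x,y)=\E^{x,y}[Z_n]$ satisfies
\begin{equation}\label{eq:ind}
k_n\le f_n,\qquad\int(f_n-k_n)\,\dd\Rf_{0,1}\le2^{-n},\qquad
\int(Z_{n-1}-Z_n)_+\,\dd\Rf\le2^{-n}.
\end{equation}
Let $K,K',\eta,\tau,H$ be the data of $Z_{n-1}$, and let $\epsilon>0$ be small.

\emph{Step 1: separating the endpoints.} In each atom of the partition generated
by $K,A_1,\dots,A_n$, choose a compact set $C_i$. Choose compact sets $C_j'$ in
the same way from $K',B_1,\dots,B_n$. Let $\tilde K$ and $\tilde K'$ be the two
unions. By inner regularity, we can make the integral of $f_n$ against
$\Rf_{0,1}$ outside $\tilde K\times\tilde K'$ smaller than $\epsilon$. Choose
$\tilde\eta\le\eta$ so that the sets $U_i=C_i^{\tilde\eta}$ are disjoint, and so
are the sets $U_j'=C_j'^{\tilde\eta}$.

The function $\Gamma=q_1(f_n-k_{n-1})$ is continuous on
$\tilde K\times\tilde K'$. On a block $C_i\times C_j'$, both $f_n$ and $f_{n-1}$
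are constant. Either $f_n=0$ there, and then $\Gamma=0$; or $f_n>f_{n-1}$, and
then $\Gamma$ has a positive minimum. Call the latter blocks active. Choose a
nonnegative $w\in C_c(\R^{2d})$ equal to $(1-\epsilon)\Gamma$ on
$\tilde K\times\tilde K'$, such that a compact neighbourhood $\mathsf N$ of its
support lies in the union of the sets $U_i\times U_j'$ over the active blocks.

\emph{Step 2: choosing the time.} Let $\tilde G$ and $P^\circ$ correspond to
$\tilde K,\tilde K',\tilde\eta$ and a time $\tilde\tau<\tau$. As
$\tilde\tau\to0$, we have $P^\circ_{\tilde\tau}w\to w$ uniformly on
$\tilde K\times\tilde K'$, and
$\tilde G\to\one_{\tilde K}(X_0)\one_{\tilde K'}(X_1)$. Fix $\tilde\tau$ so small
that $\int Z_{n-1}(1-\tilde G)\dd\Rf\le2\epsilon$ and
$(1-2\epsilon)\Gamma<P^\circ_{\tilde\tau}w<\Gamma$ on the active blocks.

When $\tilde G=1$, a path starting in $C_i$ stays in $U_i$ until $\tilde\tau$,
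and similarly at the other end. Therefore $\tilde GZ_{n-1}=\tilde GH_1$, where
\[
H_1=\one\{X_{\tilde\tau}\in(\tilde K\cap K)^{\tilde\eta},\
X_{[\tilde\tau,\tau]}\subset K^\eta\}\;H\;
\one\{X_{1-\tilde\tau}\in(\tilde K'\cap K')^{\tilde\eta},\
X_{[1-\tau,1-\tilde\tau]}\subset K'^\eta\}
\]
is a splitting middle functional for $\tilde\tau$.

\emph{Step 3: adding tubes.} Apply Lemma~\ref{lem:tubes} at time $\tilde\tau$,
with $\gamma=0$, with the constant functional $1$, and with
$\Ba=\tilde K\times\tilde K'$. Put
\[
Z_n=\tilde G\Big(H_1\one_O+\sum_l\lambda_l\one_{I_l}\Big),\qquad
m=m\Big[\sum_l\lambda_l\one_{I_l}\Big].
\]
By the gluing rule, $Z_n$ is admissible. By (ii) we can arrange that
$\int Z_{n-1}(1-\tilde G\one_O)\dd\Rf\le3\epsilon$. By (iii) we can arrange that
$(1-2\epsilon)\Gamma\le P^\circ_{\tilde\tau}m\le\Gamma$ on the active blocks. On
the other blocks $P^\circ_{\tilde\tau}m=0$, because the killed kernel does not
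connect distinct sets $U_i\times U_j'$. On $\tilde K\times\tilde K'$ we have
\[
k_n(x,y)=\E^{x,y}[Z_{n-1}\tilde G\one_O]+P^\circ_{\tilde\tau}m(x,y)/q_1(x,y).
\]
Thus $k_n\le f_n$ and $\int(f_n-k_n)\dd\Rf_{0,1}\le6\epsilon$. Since
$Z_n\ge Z_{n-1}\tilde G\one_O$, we obtain \eqref{eq:ind}.

\emph{Step 4: the limit.} We have
$\|Z_n-Z_{n-1}\|_{L^1(\Rf)}\le2^{1-n}+\int(Z_n-Z_{n-1})\dd\Rf$ and
$\int Z_n\dd\Rf\le1$. So $Z_n$ converges in $L^1(\Rf)$ to some $Z$, and
$(Z\Rf)_{0,1}=\Pi$ by \eqref{eq:ind}. By Lemma~\ref{lem:markov}, $Z\Rf$ is a
Markov diffusion. Its density with respect to $\Pp^\Pi$ is $Z/f(X_0,X_1)$.\qed

\section{Proof of Theorem~\ref{thm:pot}}\label{app:pot}

\paragraph{Part (a).} For $V\in C_c^\infty((0,1)\times\R^d)$, write
$Z_V=\exp(-\int_0^1V(t,X_t)\dd t)$ and $K_V(x,y)=\E^{x,y}[Z_V]$. The function
$K_V$ is continuous and tends to $1$ at infinity. Indeed, represent the bridge as
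$(1-t)x+ty$ plus a fixed bridge from $0$ to $0$. The time it spends in a given
bounded set tends to $0$ as $(x,y)\to\infty$, and dominated convergence applies.

Let $\Ba_n$ be the closed centred ball of radius $n$ in $\R^{2d}$. Starting from
$V_0=0$, we construct $V_n\in C_c^\infty((0,1)\times\R^d)$ and events $O_n$ such
that:
\begin{enumerate}
\item $K_{V_n}<F$ everywhere, and $K_{V_n}\ge F-3\cdot2^{-n}$ on $\Ba_n$;
\item $V_n=V_{n-1}$ on $[1/n,1-1/n]\times\{|z|\le n\}$, and along every path in
$O_n$;
\item $\E^{x,y}[(1+Z_{V_{n-1}})\one_{O_n^c}]\le2^{-n}$ on $\Ba_n$.
\end{enumerate}

Write $V=V_{n-1}$. Choose a nonnegative $\Gamma\in C_c(\R^{2d})$ with
$\Gamma<F-K_V$ everywhere and $\Gamma\ge F-K_V-2^{-n}$ on $\Ba_n$. Since $F\ge2$
and $K_V\to1$, we have $\inf(F-K_V-\Gamma)>0$. Let $w=q_1\Gamma$. As $\tau\to0$,
$P_\tau w/q_1\to\Gamma$ uniformly on $\R^{2d}$. This is clear on compact sets,
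and for $\xi$ outside a large ball the ratio is at most
$C\tau^{-d}\exp(|\xi|^2-|\xi|^2/(8\tau))$.

Fix $\tau<\min(1/n,1/10)$ small, so that in particular $V$ vanishes at times
outside $[\tau,1-\tau]$. Apply Lemma~\ref{lem:tubes} with $H=Z_V$ and
$\Ba=\Ba_n$. Take $\gamma$ so large on $[1/n,1-1/n]$ that the tubes of radius
$2r$ avoid $\{|z|\le n\}$ at those times. The map
$(z,z')\mapsto q_\tau(\cdot,z)q_\tau(\cdot,z')/q_1$ is continuous into
$C_0(\R^{2d})$. So we can arrange that item 3 holds with $O_n=O$, and that
$m=m[\sum_l\lambda_lZ_V\one_{I_l}]$ satisfies
\begin{equation}\label{eq:unif}
\|P_\tau m/q_1-\Gamma\|_\infty<\min\{2^{-n},\inf(F-K_V-\Gamma)\}.
\end{equation}

We now build soft walls from three smooth nonnegative functions. The function
$\chi$ is positive exactly on $(\tau,1-\tau)$ and has integral $1$. The function
$\psi$ is positive exactly on $\{r<|z|<2r\}$. The function $\phi$ equals $1$ for
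$|z|\le r$ and $0$ for $|z|\ge2r$. For $\kappa>0$ set
\[
U_\kappa(t,z)=\chi(t)\sum_l\big\{\kappa\,\psi(z-\gamma_l(t))
-(\log\lambda_l)\,\phi(z-\gamma_l(t))\big\}.
\]
A continuous path that avoids an open shell stays on one side of it. Hence, as
$\kappa\uparrow\infty$, $Z_{U_\kappa}$ decreases to a limit lying between
$\one_O+\sum_l\lambda_l\one_{I_l}$ and $1+\sum_l\lambda_l\one_{I_l}$. By
\eqref{eq:middle} and \eqref{eq:unif}, $K_{V+U_\kappa}$ decreases to a function
that is less than $F$ everywhere and at least $F-3\cdot2^{-n}$ on $\Ba_n$. The
compact sets $\{K_{V+U_\kappa}\ge F\}$ decrease to the empty set, so one of them
is empty. With that $\kappa$, the potential $V_n=V+U_\kappa$ satisfies items 1--3.

By item 2, the sequence $V_n$ is locally eventually constant, so its limit $V$ is
smooth. Fix $(x,y)$. By item 3 and the Borel--Cantelli lemma, $\Q^{x,y}$-almost
surely $V(t,X_t)=V_n(t,X_t)$ for all $t$ and all large $n$. Also, for large $n$,
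\[
\E^{x,y}|Z_{V_n}-Z_{V_{n-1}}|\le2^{1-n}+K_{V_n}(x,y)-K_{V_{n-1}}(x,y).
\]
Hence $Z_{V_n}\to Z_V$ in $L^1(\Q^{x,y})$, and $\E^{x,y}[Z_V]=F(x,y)$.

\paragraph{Part (b).} Let
$a_0(x)=\min\{1,\frac12\min_{|x'|,|y'|\le|x|}(g/q_1)(x',y')\}$. Then
\[
F(x,y)=\frac{g(x,y)}{q_1(x,y)\,a_0(x)\,a_0(y)}
\]
is continuous and at least $2$. Since $\mu$ is equivalent to $\Pi_0$ and $\nu$ to
$\Pi_1$, we have $\dd\Pi/\dd\Rf_{0,1}=a(x)b(y)F(x,y)$ with $a,b$ positive and
Borel. With $V$ from part (a), the measure \eqref{eq:sb} has endpoint law $\Pi$.
Its density is the $L^1(\Rf)$ limit of the splitting functionals
$\min(a(X_0),n)\,Z_{V_n}\min(b(X_1),n)$, by dominated convergence in $(x,y)$. So
it is a Markov diffusion.

To identify the drift, let $\E^{t,z;y}$ refer to the Brownian bridge from $(t,z)$
to $(1,y)$, and put
\[
h(t,z)=\int b(y)\,q_{1-t}(z,y)\,
\E^{t,z;y}\Big[e^{-\int_t^1V(s,X_s)\dd s}\Big]\Pi_1(\dd y)\in(0,\infty].
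\]
The time integral converges almost surely, since near time $1$ this bridge is
equivalent to $\Q^{0,y}$. On $[0,t]$, the density of $\M$ with respect to $\Q$ is
$a(X_0)e^{-\int_0^tV}h(t,X_t)$. Thus $h(t,\cdot)$ is finite almost everywhere for
each $t$. By the strong Markov property, in each cylinder compactly contained in
$(0,1)\times\R^d$, $h$ is the Feynman--Kac integral of its boundary values.
Truncating these values exhibits $h$ as an increasing limit of bounded solutions
of $\partial_th+\frac12\Delta h=Vh$. By the parabolic Harnack inequality and
interior estimates, $h$ is a finite smooth solution. It\^o's formula and
Girsanov's theorem give the drift $\nabla\log h$.\qed

\section{Proof of Theorem~\ref{thm:price}(a)}\label{app:finite}

Decreasing $\alpha$, we assume that it is not an integer. Let
$\Ba\subset\R^{2d}$ be a closed centred ball containing the support of
$\Pi_0\otimes\Pi_1$. Let $F$ be a constant multiple of $g/q_1$ with $F\ge2$ on
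$\Ba$. We construct splitting functionals $Z_n\le\bar Z$ that converge pointwise
to some $Z$, with
\begin{equation}\label{eq:goal}
\E^{x,y}[Z]=F(x,y)\ \text{ on }\Ba,\qquad
\sup_{(x,y)\in\Ba}\E^{x,y}[\bar Z+Z\log_+Z]<\infty .
\end{equation}
This suffices. As in Appendix~\ref{app:pot},
$\dd\Pi/\dd\Rf_{0,1}=a(x)b(y)F(x,y)$, and $\M=a(X_0)b(X_1)Z\,\Rf$ is a Markov
diffusion realizing $\Pi$. Moreover
$\KL(\M|\Pp^\Pi)=\int\E^{x,y}[(Z/F)\log(Z/F)]\,\dd\Pi<\infty$.

Fix a linear extension operator $D\mapsto\bar D$ from $\Ba$ to $\R^{2d}$ that is
bounded for both the supremum norm and the $C^\alpha$ norm. Put $D_0=q_1(F-1)$.
Let $\Ba'$ be a strictly larger closed centred ball on which $\bar D_0>0$, and
let $L$ be its radius plus $2d+2$. Constants $c,C$ below depend only on
$d,\alpha,F,\Ba,\Ba'$.

The idea is to let tubes of radius $r$ leave the relevant region at speed $1/r$,
widening as they go. Each tube then costs about $1/r$ per unit mass and obstructs
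a proportion $r^{d-1}$ of the other paths.

\subsection{One layer of tubes}

A layer is described by a unit vector $e$ and parameters
\[
r\le\ell\le\delta\le1/10,\qquad\tau=\delta^2\ge100\,r,\qquad
p=\ell^{-2d}r^{d-1}\le c .
\]
Let $S_i$ be the cubes of the grid of side $\ell$ in $\R^{2d}$ that meet $\Ba'$.
For $u\in[0,1]$, let $\zeta_u(z,z')=(1-u)z+uz'$. Up to an isometry and a factor
in $[2^{-1/2},1]$, this map is an orthogonal projection. Therefore
\begin{equation}\label{eq:count}
\text{a ball of radius $\rho\ge\ell$ meets at most $C\rho^d\ell^{-2d}$ of the
sets $\zeta_u(S_i)$.}
\end{equation}

We choose points $\xi_i\in S_i$ one at a time, so that
$|\zeta_u(\xi_i)-\zeta_u(\xi_j)|>2r$ for all $i\ne j$ and all $u$. It is enough
to ensure a distance greater than $(2+4L)r$ at the $O(1/r)$ values
$u\in r\mathbb Z\cap[0,1]$. For each such value, at most $C\ell^{-d}$ earlier
points constrain $\xi_i$, by \eqref{eq:count}. Each of them excludes a proportion
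at most $C(r/\ell)^d$ of $S_i$. The total excluded proportion is at most $Cp<1$,
so the choice is possible.

For $t\in[\tau,1-\tau]$, put $u(t)=(t-\tau)/(1-2\tau)$ and
\[
\Lambda(t)=\Big(1+\frac{\min(t-\tau,\,1-\tau-t)}{r}\Big)^{1/2},\qquad
\gamma_i(t)=-4Le+\Lambda(t)\big(4Le+\zeta_{u(t)}(\xi_i)\big).
\]
The cross-section of tube $i$ at time $t$ is the closed ball of centre
$\gamma_i(t)$ and radius $r\Lambda(t)$. The tubes are disjoint,
$(\gamma_i(\tau),\gamma_i(1-\tau))=\xi_i$, and every point $z$ of a cross-section
satisfies
\begin{equation}\label{eq:slab}
2L\Lambda(t)\le z\cdot e+4L\le6L\Lambda(t).
\end{equation}
Let $I_i$ be the event that the path stays in tube $i$ throughout
$[\tau,1-\tau]$. The two \emph{windows} are $[\tau,\tau+8r]$ and
$[1-\tau-8r,1-\tau]$. They make up the set where $\Lambda\le3$.

\begin{lemma}\label{lem:layer}
\begin{enumerate}
\item[(i)] $-\log\W(I_i)\le Cr^{-1}\log(1/r)$.
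\item[(ii)] Consider a Brownian bridge on $[-\tau,s]$ or on $[1-s,1+\tau]$, where
$s\in[2\tau,1/2]\cup\{1+\tau\}$, with endpoints of norm at most $L$. It meets the
layer during the windows with probability at most $Cp\log^d(1/r)$. It meets the
layer outside the windows with probability at most $Ce^{-c/\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\varphi$ be the Dirichlet ground state of the unit ball, with
$\int\varphi^2=1$. Let $Y$ be the stationary diffusion with drift
$\nabla\log\varphi$. It stays in the ball, and
$\E|\nabla\log\varphi(Y)|^2=\int|\nabla\varphi|^2<\infty$. Run $Y$ with the clock
$\int_\tau^t(r\Lambda)^{-2}$. Then $\gamma_i+r\Lambda Y$ stays in tube $i$, has
unit noise, and has drift
$\gamma_i'+r\Lambda'Y+\nabla\log\varphi(Y)/(r\Lambda)$. We have
$|\Lambda'|=1/(2r\Lambda)$ and $|\gamma_i'|\le C(|\Lambda'|+\Lambda)$. So its
entropy relative to $\W$ is at most
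\[
C+d\log(1/r)+C\int_\tau^{1-\tau}\big\{(r\Lambda)^{-2}+\Lambda^2\big\}\dd t
\le Cr^{-1}\log(1/r).
\]
By Jensen's inequality, this entropy is at least $-\log\W(I_i)$.

(ii) By symmetry, consider a bridge on $[-\tau,s]$ and times $t\le1/2$. Cut the
first window into $O(1/r)$ steps of length at most $r^2$. During a step, the mean
of the bridge and the centres $\gamma_i$ move by at most $Cr$. Outside an event
of probability $Cr^{-1}e^{-c\log^2(1/r)}\le Cp$, the centred bridge oscillates by
at most $r\log(1/r)$ on every step. A hit then forces the path to be within
$Cr\log(1/r)$ of a centre at the start of some step. At such a time the path is
Gaussian, with variance comparable to $\delta^2$ in each coordinate. By
\eqref{eq:count} with $\rho=\delta$, the probability of being that close is at
most $C\ell^{-2d}(r\log(1/r))^d$. Summing over the steps gives the first bound.

Outside the windows, \eqref{eq:slab} shows that a hit requires the centred bridge
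to have norm at least $L(2\Lambda-5)\ge\Lambda/3\ge1$. For $t\le\tau+\delta$,
this must happen within time $3\delta$ of its start. For larger $t$, we have
$\Lambda^2\ge1/\delta$. Both events have probability at most $Ce^{-c/\delta}$.
\end{proof}

\subsection{The iteration for $d\ge3$}

\paragraph{Parameters.} Fix $\eta>0$ with $3d\eta\le\alpha(d-2)-2d$. We shall
choose first $\theta\in(0,1/4]$ small, and then $\delta_1$ small. Set
$\delta_n=\delta_1\theta^{n-1}$, $\epsilon_n=\delta_n^{\alpha-\eta/2}$ for
$n\ge1$, and $\epsilon_0=0$. Layer $n\ge2$ has direction $e$ and parameters
\[
\delta_n,\qquad\ell_n=\delta_n^{1+\eta},\qquad r_n=\delta_n^{\alpha-\eta}.
\]
Then $p_n\le\delta_n^{\alpha+\eta}$ and $\alpha-\eta>2+2\eta$, so these
parameters are allowed. Layer $1$ has direction $-e$ and
$\ell_1=\delta_1^{\alpha+2}$. Its radius $r_1$ is an allowed value so small that
$p_1\log^d(1/r_1)\le\delta_1^{\alpha+1}$.

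Different layers are disjoint. Indeed, let $n>n'$ and
$t\in[\tau_{n'},1-\tau_{n'}]$. We have $\tau_{n'}-\tau_n\ge100r_n$, so
$\Lambda_n(t)>3$. If $n'\ge2$, then also $r_n\le r_{n'}/16$, so
$\Lambda_n(t)>3\Lambda_{n'}(t)$ and \eqref{eq:slab} separates the layers. If
$n'=1$, then \eqref{eq:slab} gives $z\cdot e\le2L$ on layer $1$ and $z\cdot e>2L$
on layer $n$.

\paragraph{Weights.} Let $Z_0=1$. Define the defect on $\Ba$ by
\[
D_n(x,y)=q_1(x,y)\big(F(x,y)-\E^{x,y}[Z_n]\big)-\epsilon_n .
\]
Fix an integer $J>\alpha/2$. At step $n$, write $\tau=\tau_n$, $\delta=\delta_n$
and
\[
\tilde w_n=\epsilon_{n-1}-\epsilon_n+\sum_{j<J}(\mathrm{Id}-P_\tau)^j\bar D_{n-1},
\qquad w_n=\tilde w_n\one_{\Ba'} .
\]
For small $\delta_1$ we have $w_1\ge0$ and $|\tilde w_1|\le C$, because
$\tilde w_1\to\bar D_0$ uniformly as $\delta_1\to0$. We prove by induction that
\begin{equation}\label{eq:w}
0\le\tilde w_n\le2\epsilon_{n-1}\qquad(n\ge2).
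\end{equation}
Assume this up to $n$. For the tubes of layer $n$, set
$\lambda_i=\int_{S_i}w_n/\W(I_i)$. Let $O_n$ be the event that the path avoids
layer $n$, and put
\begin{equation}\label{eq:rec}
Z_n=Z_{n-1}\one_{O_n}+\sum_{i\in\text{layer }n}\lambda_i\one_{I_i}.
\end{equation}
This is a middle functional for $\tau_n$, and it splits by the gluing rule. Let
$m_n=m[\sum_i\lambda_i\one_{I_i}]$ and $m_n'=m[Z_{n-1}\one_{O_n^c}]$. The measure
$m_n$ is obtained from $w_n$ by moving mass a distance at most $C\ell_n$. Hence
\begin{equation}\label{eq:mass}
P_tm_n\le C\|w_n\|_\infty\qquad\text{for }t\ge\ell_n^2/2.
\end{equation}
Formula \eqref{eq:middle} and the identity
$P_\tau\sum_{j<J}(\mathrm{Id}-P_\tau)^j=\mathrm{Id}-(\mathrm{Id}-P_\tau)^J$ give,
on $\Ba$,
\begin{equation}\label{eq:defect}
D_n=(\mathrm{Id}-P_\tau)^J\bar D_{n-1}+P_\tau(\tilde w_n-w_n)
+P_\tau(w_n-m_n)+P_\tau m_n' .
\end{equation}

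\paragraph{The three error terms.} We claim that, for small $\delta_1$ and
$0\le j\le\lceil\alpha\rceil$, the derivatives of order $j$ of each of the last
three terms are bounded on $\Ba$ by $\delta^{\alpha-j}$.

The function $\tilde w_n-w_n$ is bounded and vanishes on $\Ba'$. So the first of
these terms has derivatives $O(e^{-c/\tau})$.

For the second, moving the mass by $C\ell_n$ gives the bound
$C\|w_n\|_\infty\ell_n\delta^{-1-j}$. This is at most $C\delta^{\alpha+1-j}$ if
$n=1$, and at most $C\theta^{-\alpha}\delta^{\alpha+\eta/2-j}$ if $n\ge2$.

The derivatives of the third are at most $C\delta^{-j}P_{2\tau}m_n'$. Now
$P_{2\tau}m_n'(x,y)$ is the integral of $Z_{n-1}\one_{O_n^c}$ against the
unnormalized bridge from $(-\tau,x)$ to $(1+\tau,y)$. Bound $Z_{n-1}$ by $1$ plus
the sum of $\lambda_i\one_{I_i}$ over the layers $n'<n$. The term $1$ has mass at
most $C$, and layer $n'$ has mass $P_{\tau_{n'}+\tau}m_{n'}(x,y)$. By
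\eqref{eq:w} and \eqref{eq:mass}, these masses sum to at most $C$. A path in a
tube of layer $n'$ can meet layer $n$ only before $\tau_{n'}$ or after
$1-\tau_{n'}$. Given its positions at these two times, the outer pieces are
bridges covered by Lemma~\ref{lem:layer}(ii). Hence
\[
P_{2\tau}m_n'\le C\big(p_n\log^d(1/r_n)+e^{-c/\delta}\big)\quad\text{on }\Ba,
\]
and the claim follows.

\paragraph{Closing the induction.} The operator $(\mathrm{Id}-P_\tau)^J$ has norm
at most $2^J$ on $C^\alpha$. It annihilates polynomials of degree less than $2J$,
so Taylor's formula gives
$\|(\mathrm{Id}-P_\tau)^J\bar D\|_\infty\le C\delta^\alpha\|D\|_{C^\alpha}$. By
\eqref{eq:defect}, the claim and interpolation,
\[
\|D_n\|_{C^\alpha}+\delta_n^{-\alpha}\|D_n\|_\infty
\le A\,(1+\|D_{n-1}\|_{C^\alpha}),
\]
where $A\ge1$ does not depend on $n$, $\theta$ or $\delta_1$. Thus
$\|D_n\|_\infty\le C(2A)^n\delta_n^\alpha$. Choose $\theta$ with
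$2A\theta^{\eta/2}\le1$. Then $\|D_n\|_\infty\le C\delta_1^{\eta/2}\epsilon_n$.
Since $\epsilon_{n+1}\le\epsilon_n/2$, this proves \eqref{eq:w} at step $n+1$
when $\delta_1$ is small. It also shows that $\E^{x,y}[Z_n]\to F$ on $\Ba$.

\paragraph{Entropy.} Let $\bar Z=1+\sum_i\lambda_i\one_{I_i}$, summed over all
layers. Its expectation is bounded on $\Ba$, by \eqref{eq:w} and
\eqref{eq:mass}. A path belongs to at most one event $I_i$, because all tubes are
disjoint at time $1/2$. So $Z_n$ is eventually nonincreasing, and converges to
some $Z$ with $\E^{x,y}[Z]=F$. We have $Z\le\lambda_i$ on $I_i$, and $Z\le1$
outside all these events. By Lemma~\ref{lem:layer}(i),
\[
\E^{x,y}[Z\log_+Z]\le C\sum_{n\ge1}\|w_n\|_\infty\,r_n^{-1}\log(1/r_n).
\]
For $n\ge2$ the summand is at most
$C\theta^{-\alpha}\delta_n^{\eta/2}\log(1/\delta_n)$. This proves
\eqref{eq:goal}.

\subsection{The planar case}

For $d=2$ the mass lost at a layer is too large to be treated as an error, so we
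restore it locally. Use the same formulas for the parameters, now with
$0<\eta\le(\alpha-21)/19$ and $r_1$ sufficiently small. The layers are still well
defined and disjoint.

In a given layer put $\rho=r^{1/3}$ and $s=\tau+\rho^2$, so that
$\tau+16r\le s\le2\tau$. Let $E$ be the event of meeting the layer during the
first window. Let $\omega(z)=\W(E|X_s=z)$, which is the probability of $E$ for a
Brownian motion run backwards from $(s,z)$. During the window its density is at
most $C\rho^{-2}$. There are $O(\ell^{-4})$ tubes, so the argument of
Lemma~\ref{lem:layer}(ii) gives
\[
\sup\omega\le Cp\rho^{-2}\log^2(1/r)\le\delta .
\]
Set $G=\one_{E^c}/(1-\omega(X_s))$. Then
\begin{equation}\label{eq:comp}
\W[\,1-G\,|\,X_{[s,1-\tau]}]=0,\qquad
\W\big[|X_s-X_\tau|\,|1-G|\big]\le Cp\rho .
\end{equation}
To check the inequality, use $|1-G|\le\one_E+2\omega(X_s)$. Given the increments
of the path, the starting points for which $E$ occurs have area at most
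$C\ell^{-4}\sum_k(r+o_k)^2$. Here $o_k$ is the oscillation of the path on the
$k$th of the $O(1/r)$ steps of length $r^2$. It follows that $\W(E)\le Cp$ and,
by Cauchy--Schwarz, that $\W[|X_s-X_\tau|\one_E]\le Cp\rho$. Also
$\W[|X_s-X_\tau|\,\omega(X_s)]\le C\rho\,\W(E)$.

Define $G'$ symmetrically for the second window, and let $E''$ be the event of
meeting the layer outside the windows. In \eqref{eq:rec}, replace $\one_{O_n}$ by
$GG'(1-\one_{E''})$. This equals $\one_{O_n}$ times a function of $X_s$ and a
function of $X_{1-s}$, so $Z_n$ still splits. The extra factors lie in
$[1,(1-\delta_n)^{-2}]$, and their product over all layers is at most $2$. So
$Z_n$ still converges pointwise, and the upper bounds on $Z_n$ used above hold up
to a factor $2$.

Only the last term of \eqref{eq:defect} changes. It becomes
\[
\W\Big[q_\tau(x,X_\tau)\,q_\tau(y,X_{1-\tau})\,Z_{n-1}
\big\{(1-G)+G(1-G')+GG'\one_{E''}\big\}\Big].
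\]
Take $j_1$ derivatives in $x$ and $j_2$ in $y$, with $j=j_1+j_2$. The part with
$E''$ is at most $C\delta^{-j}e^{-c/\delta}$, as before. In the part with $1-G$,
the functional $Z_{n-1}$ depends only on the path after time $s$. By
\eqref{eq:comp}, we may therefore subtract $\partial_x^{j_1}q_\tau(x,X_s)$ from
$\partial_x^{j_1}q_\tau(x,X_\tau)$. The difference is at most
$C\delta^{-3-j_1}|X_s-X_\tau|$. The decomposition of $Z_{n-1}$ over earlier
layers and \eqref{eq:mass} give
\[
\W\big[Z_{n-1}|\partial_y^{j_2}q_\tau(y,X_{1-\tau})|\ \big|\ X_{[\tau,s]}\big]
\le C\delta^{-j_2}.
\]
So this part is at most $C\delta^{-3-j}p\rho$. The part with $G(1-G')$ is bounded
in the same way by time reversal, using $G\le2$. For $n\ge2$,
\[
\delta^{-3}p\rho=\delta^{\frac43(\alpha-\eta)-7-4\eta}\le\delta^{\alpha+\eta},
\]
and for $n=1$ the same upper bound holds by the choice of $r_1$. The claim on the
error terms is thus valid, and the rest of the proof is unchanged.\qed

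\section{Proofs of Proposition~\ref{prop:rank} and
Theorem~\ref{thm:price}(b)}\label{app:lower}

\paragraph{Proof of Proposition~\ref{prop:rank}.} Assume that
$\mathcal E=\mathcal E(\M)<\infty$. Let $\rho_t^x$ be the density of $X_t$ given
$X_0=x$, and let $\mathcal E(x)$ be the conditional energy. Write
$\mathcal I(\rho)=\int|\nabla\rho|^2/\rho$.

Let $\rho_t$ be the convolution of $\rho_t^x$ with a Gaussian of variance
$\epsilon\le1$. It solves a Fokker--Planck equation whose drift is a conditional
expectation of $v_t(X_t)$, and $\mathcal I(\rho_t)\le d/\epsilon$. The entropy
identity and Young's inequality give
\[
\frac{\dd}{\dd t}\int\rho_t\log\rho_t
\le-\frac14\mathcal I(\rho_t)+\E\big[|v_t(X_t)|^2\,\big|\,X_0=x\big].
\]
At $t=1/2$, the quantity $\int\rho_t\log\rho_t$ is at most $\mathcal E(x)$, by
convexity, data processing and the bound $q_{1/2}\le1$. At $t=1$ it is at least
$-C$, since $X_1$ is bounded. Integrate, let $\epsilon\to0$ using the lower
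semicontinuity of $\mathcal I$, and average over $x$. We find $t\in[1/2,1)$ with
$\int\mathcal I(\rho_t^x)\Pi_0(\dd x)\le C(1+\mathcal E)$. Since also
$\E|X_t|^2\le C(1+\mathcal E)$, the Cauchy--Schwarz inequality yields
\[
\iint(1+|z|)\,|\nabla\rho_t^x(z)|\,\dd z\,\Pi_0(\dd x)\le C(1+\mathcal E).
\]

For $k\ge1$, use dyadic shells to cut $[-2^k,2^k]^d$ into at most $Ck2^{kd}$
cubes, so that the cube containing $z$ has side at most $C2^{-k}(1+|z|)$. Replace
$\rho_t^x$ by its average on each cube, and by $0$ outside. By the $L^1$
Poincar\'e inequality and Markov's inequality, the error in
$L^1(\Pi_0\otimes\dd z)$ is at most $C2^{-k}(1+\mathcal E)$. The Markov property
gives
\[
\Pi(\dd x,\dd y)=\Pi_0(\dd x)\int\rho_t^x(z)\,\M(X_1\in\dd y\,|\,X_t=z)\,\dd z .
\]
After the replacement, the right side is a sum of one product measure per cube,
of total mass at most $1$. Take the largest $k$ with $Ck2^{kd}\le N$. If there is
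none, $N$ is bounded and $\lambda=0$ suffices.\qed

\paragraph{Proof of Theorem~\ref{thm:price}(b).} Fix $\alpha'\in(\alpha,1)$ and a
nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $|\psi|\le1$. We
define densities $f_k$ on $[0,1]^{2d}$, starting from $f_0=1$.

At step $k$, take a large integer $m$, and set $n=m^d$ and
$N_k=\lfloor n^{\alpha'}\rfloor$. Let $\psi_i(x)=\psi(mx-i)$ for
$i\in\{0,\dots,m-1\}^d$. For a sign matrix $S\in\{-1,1\}^{n\times n}$, put
\[
f_k=f_{k-1}+2^{-k-1}m^{-\alpha}\sum_{i,j}S_{ij}\,\psi_i\otimes\psi_j .
\]
The increment has $C^\alpha$ norm $O(2^{-k})$ and supremum norm at most
$2^{-k-1}m^{-\alpha}$. Whatever the choices, $f=\lim f_k$ is thus $C^\alpha$,
takes values in $[1/2,3/2]$, and has uniform marginals.

The linear map $\Psi(\lambda)=(\int\psi_i\otimes\psi_j\,\dd\lambda)_{i,j}$ is a
contraction from total variation to the entrywise $\ell^1$ norm. It satisfies
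\[
\Psi(f_k)=\Psi(f_{k-1})+\epsilon_kn^{-2}S,\qquad
\epsilon_k=2^{-k-1}m^{-\alpha}\Big(\int\psi^2\Big)^2 .
\]
Let $\mathcal L_k$ be the set of sums of at most $N_k$ nonnegative products with
total mass at most $1$. Each matrix in $\Psi(\mathcal L_k)$ is a sum of $N_k$
outer products of vectors in $[-1,1]^n$. For large $m$, rounding these vectors to
multiples of $n^{-10}$ gives an $\epsilon_k/8$-net of $\Psi(\mathcal L_k)$ with
$\exp(O(N_kn\log n))$ elements.

Fix a matrix $A$ of the net. If $\|\Psi(f_k)-A\|_{\ell^1}\le\epsilon_k/4$, then
$S$ agrees with the sign of $A-\Psi(f_{k-1})$ in at least three quarters of the
entries. By Hoeffding's inequality, this holds for a proportion at most
$e^{-n^2/8}$ of the sign matrices. Since $N_kn\log n=o(n^2)$, for large $m$ we
can choose $S$ so that $f_k$ is at distance at least $\epsilon_k/8$ from
$\mathcal L_k$.

We also take $m$ so large that $(\log N_k/N_k)^{1/d}\le\epsilon_k/k$, which is
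possible because $\alpha<\alpha'$. Finally, we take the later values of $m$ so
large that $\|f-f_k\|_1\le\epsilon_k/16$. If a Markov diffusion $\M$ realizes
$\Pi=f\,\dd x\,\dd y$, then Proposition~\ref{prop:rank} gives
\[
\frac{\epsilon_k}{16}\le C\,(1+\mathcal E(\M))\,\frac{\epsilon_k}{k}
\qquad\text{for every }k .
\]
Hence $\mathcal E(\M)=\infty$. Since $\KL(\Pi|\Q_{0,1})<\infty$, we conclude that
$\KL(\M|\Pp^\Pi)=\infty$.\qed

\end{document}
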